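# Near-Minimal Synthesis from Examples with One Input Letter: A Subexponential Guarantee, and No Quasi-Polynomial One under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamza and Kunčak proposed to generalize input/output examples by the smallest total functional non-deterministic Mealy machine consistent with them. They left the complexity of this task open for a one-letter input alphabet. For that case, we ask how small a machine can be guaranteed in polynomial time, as a function of the minimal size $k$.

We prove that, for every $0<\varepsilon<1/3$, no polynomial-time algorithm guarantees $2^{2^{(\log k)^{1/3-\varepsilon}}}$ states, unless SAT can be solved in time $2^{n^{o(1)}}$. This bound exceeds every quasi-polynomial. It holds with two output letters, even if the returned machine need not be total.

The shape of the bound cannot be improved: a deterministic polynomial-time algorithm always returns a total machine with $2^{2^{O(\sqrt{\log k})}}$ states. If the result need not be deterministic on pairs of input and output letters, then $k^{O(\log k)}$ states can be guaranteed.

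## 1 Introduction

A finite set of examples never determines a string transformation, so a synthesis tool needs a rule for choosing one. Hamza and Kunčak [9] choose the smallest total *functional non-deterministic Mealy machine* (f-NDMM) consistent with the examples. They prove that the associated decision problem is NP-complete in several settings, and they solve it with an SMT solver.

They leave open the case of one input letter. The task is then to find a small DFA that contains some given words and accepts exactly one word of each length. For deterministic Mealy machines this case is easy, because such a machine is just a path leading to a cycle.

A user does not need an exactly minimal machine. To force generalization, it is enough that the size of the result is controlled by the minimal size $k$, however many examples are given. For a fixed output alphabet, $2^{O(k\log k)}$ states can be guaranteed in polynomial time: search exhaustively while time permits, and otherwise return the prefix tree of the examples. We study how far this guarantee can be improved with one input letter.

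**Complexity.** We show that $2^{2^{(\log k)^{1/3-\varepsilon}}}$ states cannot be guaranteed unless SAT has an algorithm running in time $2^{n^{o(1)}}$. The Exponential Time Hypothesis (ETH) excludes such an algorithm.

The difficulty is arithmetic. Two cycles of an f-NDMM must accept disjoint sets of lengths, so the lengths of the cycles need a suitable common divisor. Our examples make one cycle share divisors with many others. If a given formula is satisfiable, $O(\log t)$ well-chosen primes meet all these demands. If it is not, some cycle needs more than $t$ primes. The length of a cycle is in turn exponential in its number of prime factors.

**Algorithm.** We show that $2^{2^{O(\sqrt{\log k})}}$ states, which is $2^{k^{o(1)}}$, can be guaranteed. The algorithm gives all small primes to every cycle and distributes the large ones by linear programming. It then adds cycles to make the machine total.

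**Contributions.** For one input letter, we give:

- a lower bound beyond every quasi-polynomial, under the assumption above (Sections 4 and 5);
- an algorithm whose guarantee has the same form, with exponent $1/2$ in place of $1/3-\varepsilon$ (Section 6);
- a quasi-polynomial guarantee once determinism on pairs is dropped, which shows that the lower bound depends on this feature of the model (Section 7).

## 2 Notation

Logarithms are in base 2. For a non-empty word $v$, we write $v^\omega$ for $vvv\cdots$. For an infinite word $\xi$, we write $\xi[m]$ for its prefix of length $m$. The *size* of an automaton is its number of states. DFAs are complete; allowing missing transitions would change sizes by at most one.

A *class* with *modulus* $m\ge1$ is a set $r+m\mathbb Z$. The classes $r+m\mathbb Z$ and $r'+m'\mathbb Z$ meet if and only if $r\equiv r'\pmod{\gcd(m,m')}$. In that case they have arbitrarily large common elements.

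## 3 Functional Non-Deterministic Mealy Machines with One Input Letter

An f-NDMM [9] is a DFA over $\Sigma\times\Gamma$ that accepts each input word together with at most one output word. It is *total* if every input has an output. From now on $|\Sigma|=1$ and $\{0,1\}\subseteq\Gamma$, and we omit the input letter. An f-NDMM is then a DFA over $\Gamma$ accepting at most one word of each length. It is total if it accepts exactly one.

A *sample* is a finite set $E\subseteq\Gamma^*$ of words with distinct lengths, called *examples*. Its size is $N=2+|\Gamma|+\sum_{w\in E}|w|$. An automaton is *consistent* with $E$ if it accepts every example. Let $\mathrm{opt}(E)$ be the least size of a total f-NDMM consistent with $E$. Completing the prefix tree of $E$ gives such a machine with at most $N$ states, in polynomial time [9, Lemma 3].

**Problem 1** (synthesis with guarantee $F$). Given a sample $E$, find a total f-NDMM consistent with $E$ that has $O(F(\mathrm{opt}(E)))$ states.

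### 3.1 Summary of the Complexity Results

In Table 1, $k=\mathrm{opt}(E)$, and $c\ge1$ and $0<\varepsilon<1/3$ are arbitrary constants. The lower bounds hold for $\Gamma=\{0,1\}$. The algorithms work for every $\Gamma$.

| Returned automaton | Guarantee | Possible in polynomial time? |
|---|---|---|
| f-NDMM, total or not | $2^{(\log k)^c}$ | No, unless SAT is in quasi-polynomial time (Theorem 2) |
| f-NDMM, total or not | $2^{2^{(\log k)^{1/3-\varepsilon}}}$ | No, unless SAT is in time $2^{n^{o(1)}}$ (Theorem 2) |
| Total f-NDMM | $2^{2^{O(\sqrt{\log k})}}$ | Yes (Theorem 3) |
| NFA with one accepting run of each length | $k^{O(\log k)}$ | Yes (Theorem 4) |

*Table 1: Results for one input letter.*

## 4 Preliminaries for the Hardness Proof

Both the lower bound and the algorithm go through the following problem on integers.

**Definition 1.** A *divisor system* $D$ consists of a finite set of *nodes* and a finite list of *links* $(u,u',G)$, where $u\ne u'$ are nodes and $G$ is a finite set of positive integers. A *solution* gives each node $u$ a positive integer $c_u$ so that, for each link $(u,u',G)$, some $g\in G$ divides both $c_u$ and $c_{u'}$. Its *value* is $\max_u c_u$. We write $\mathrm{val}(D)$ for the least value of a solution, or $\infty$ if there is none.

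The first lemma encodes a divisor system by examples. The integers $c_u$ become cycle lengths.

**Lemma 1.** Let $D$ have $M$ nodes and $Q\ge1$ links, and let $K\ge1$. In time polynomial in $K$ and the size of $D$, one can build a sample $E\subseteq\{0,1\}^*$ such that:

1. $\mathrm{opt}(E)\le 3MQ\cdot\mathrm{val}(D)$;
2. if some f-NDMM with at most $K$ states is consistent with $E$, then $\mathrm{val}(D)\le K$.

*Proof.* Give the nodes distinct codes $z_u\in\{0,1\}^h$, where $h=\lceil\log M\rceil$. Number the links $0,\dots,Q-1$ and put $o_j=j+QK$. Link number $j$, say $(u,u',G)$, contributes the examples

- $z_u0^{o_j}$, and
- $z_{u'}0^{o_j+Qi}$, for each $1\le i\le K$ that is a multiple of no element of $G$.

All the examples have distinct lengths.

(1) Take an optimal solution, if there is a solution. For link number $j$, say $(u,u',G)$, choose $g_j\in G$ dividing $c_u$ and $c_{u'}$. An integer $\ell\ge0$ with $\ell\equiv j\pmod Q$ is *owned* by $u$ if $\ell\equiv o_j\pmod{Qg_j}$, and by $u'$ otherwise. The language
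$$\{0^i : i<h\}\ \cup\ \{z_u0^\ell : u\text{ owns }\ell\}$$
has exactly one word of each length and contains $E$.

The set of integers owned by $u$ has period $Qc_u$, because $g_j$ divides $c_u$ for every link $j$ at $u$. The language is therefore accepted by a DFA with a state for each word shorter than $h$, a cycle of length $Qc_u$ for each node $u$, and a sink. This DFA has at most $2M+MQ\cdot\mathrm{val}(D)$ states.

(2) In the given machine, the state reached by $z_u0^\ell$ is periodic in $\ell$ for $\ell\ge K$, with some period $c_u\le K$. We claim that these periods form a solution.

Consider link number $j$, say $(u,u',G)$, and let $i=\gcd(c_u,c_{u'})\le K$. Suppose that no element of $G$ divides $i$. Then $z_u0^{o_j}$ and $z_{u'}0^{o_j+Qi}$ are both examples. The classes $o_j+c_u\mathbb Z$ and $o_j+Qi+c_{u'}\mathbb Z$ meet. For a large common element $\ell$, the machine accepts both $z_u0^\ell$ and $z_{u'}0^\ell$, which contradicts functionality. ∎

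We reduce from constraint systems. A *constraint system* of arity $q$ has a set of variables, an alphabet $\Lambda$ and a list $\mathcal C$ of constraints. Each $C\in\mathcal C$ has variables $x_1(C),\dots,x_q(C)$ and a set $R(C)\subseteq\Lambda^q$ of allowed tuples. By deleting tuples, we may assume that no allowed tuple gives different values to a repeated variable. We use the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra.

**Fact 1** ([3]; see also [4, Theorem 1.5]). For every $0<\beta<1$ there are a constant $q\ge2$ and a polynomial-time algorithm that maps a formula $\varphi$ of sufficiently large size $n$ to a constraint system of arity $q$, with $|\mathcal C|,|\Lambda|\le n^{O(1)}$, such that:

- if $\varphi$ is satisfiable, some assignment satisfies all constraints;
- otherwise, every assignment satisfies at most a fraction $2^{-(\log n)^\beta}$ of them.

We will place constraints on the lines of a small geometry. Let $p>q$ be a prime. The set of *points* is $V=\{1,\dots,q\}\times\mathbb Z_p$. The *lines* are the $p^2$ sets $\{(i,a+bi):1\le i\le q\}$ with $a,b\in\mathbb Z_p$. Each point lies on $p$ lines, and two lines share at most one point. We write $e_i$ for the point of the line $e$ with first coordinate $i$.

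The next lemma creates the exponential gap, since it handles $t$ colours with only $O(\log t)$ points.

**Lemma 2.** Let $t\ge2$ and $p>q4^q\log t$. For each point $v$, let $\chi_v$ colour the subsets of $V$ containing $v$ with at most $t$ colours. Then there are a set $I\subseteq V$ and a line $e\subseteq I$ such that every $v\in e$ has a set $I_v\subseteq V$ with
$$I_v\cap e=\{v\}\qquad\text{and}\qquad\chi_v(I_v)=\chi_v(I).$$

*Proof.* Fix $v$ and a colour $\gamma$ used by $\chi_v$. Call a line $e\ni v$ *pinned* for $(v,\gamma)$ if every set of colour $\gamma$ meets $e\setminus\{v\}$. Let $j_\gamma$ be the number of pinned lines. Let $\mu_\gamma$ be the fraction of the sets containing $v$ that have colour $\gamma$.

For $e\ni v$, the sets $e\setminus\{v\}$ are pairwise disjoint and have $q-1$ points each. Hence
$$\mu_\gamma\le(1-2^{1-q})^{j_\gamma}\le 2^{-2^{1-q}j_\gamma}.$$
A distribution on at most $t$ colours has entropy at most $\log t$, so
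$$\sum_\gamma\mu_\gamma j_\gamma\le 2^{q-1}\sum_\gamma\mu_\gamma\log\frac1{\mu_\gamma}\le2^{q-1}\log t.$$

Now choose $I\subseteq V$ uniformly at random. Call a pair $(v,e)$ *bad* if $v\in I$ and $e$ is pinned for $(v,\chi_v(I))$. The expected number of bad pairs is at most $qp\,2^{q-1}\log t$. The expected number of lines contained in $I$ is $p^22^{-q}$, which is larger. So some $I$ contains a line $e$ that occurs in no bad pair. This $I$ and $e$ are as required. ∎

## 5 Hardness of Near-Minimal Synthesis with One Input Letter

We first prove a gap theorem with a free parameter $t$. Constants hidden in $O(\cdot)$ may depend on $\beta$, but not on $n$ or $t$.

**Theorem 1.** For every $0<\beta<1$ there are constants $b,\eta>0$ with the following property. Given a formula $\varphi$ of sufficiently large size $n$ and an integer $2\le t\le2^{\eta(\log n)^\beta}$, one can build in time $n^{O(t)}$ a sample $E\subseteq\{0,1\}^*$ such that:

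- if $\varphi$ is satisfiable, then $\mathrm{opt}(E)\le n^{b\log^2t}$;
- otherwise, every f-NDMM consistent with $E$ has more than $n^t$ states.

*Proof.* Apply Fact 1 to $\varphi$. Let $p$ be the least prime greater than $q4^q\log t$, so that $p=O(\log t)$. We use the points and lines of Section 4, and the following notions.

- A *table* $Z$ assigns a constraint $Z(e)\in\mathcal C$ to every line $e$.
- The *view* of $Z$ at a point $v$ with first coordinate $i$ is the map $e\mapsto x_i(Z(e))$, defined on the lines through $v$.
- For $I\subseteq V$, the *restriction* $Z|I$ consists of $I$ and the views of $Z$ at the points of $I$. Different tables can have the same restriction.
- A *label* of a point $v$ is a map $\lambda$ from the lines through $v$ to $\Lambda$.

Give the $qp|\Lambda|^p$ pairs $(v,\lambda)$ distinct primes $\pi(v,\lambda)\ge n$. We take the smallest available primes, so all are at most $n^{O(p)}$.

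We define a divisor system $D$ whose nodes are the tables and the restrictions. For every table $Z$ and every $I\subseteq V$, there is a link $(Z,\,Z|I,\,G_{Z,I})$. The set $G_{Z,I}$ consists of the products $\prod_{v\in I}\pi(v,\lambda_v)$, over all choices of labels $(\lambda_v)_{v\in I}$ such that
$$\big(\lambda_{e_1}(e),\dots,\lambda_{e_q}(e)\big)\in R(Z(e))\quad\text{for every line }e\subseteq I.\tag{1}$$

There are $|\mathcal C|^{p^2}$ tables and $2^{qp}$ sets $I$, and $|G_{Z,I}|\le|\Lambda|^{qp^2}$. So $D$ can be built in time $n^{O(p^2)}$. Let $E$ be the sample given by Lemma 1 for $D$ and $K=n^t$. The total time is $n^{O(t)}$.

($\Rightarrow$) Suppose that $\varphi$ is satisfiable, and let $f$ satisfy all constraints. Given a table $Z$, label each point $v$ by $\lambda_v(e)=f(x_i(Z(e)))$, where $i$ is the first coordinate of $v$. This label depends only on the view at $v$. We may therefore define
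$$c_Z=\prod_{v\in V}\pi(v,\lambda_v),\qquad c_{Z|I}=\prod_{v\in I}\pi(v,\lambda_v).$$
The integer $c_{Z|I}$ belongs to $G_{Z,I}$ and divides $c_Z$. Thus $\mathrm{val}(D)\le n^{O(p^2)}$. Lemma 1 gives $\mathrm{opt}(E)\le n^{O(p^2)}\le n^{b\log^2t}$ for a suitable $b$.

($\Leftarrow$) Suppose that an f-NDMM with at most $n^t$ states is consistent with $E$. We show that $\varphi$ is satisfiable, in three steps. We select a line in every table, then extract a short list of values for every variable, and finally draw an assignment from these lists.

*Selecting a line.* By Lemma 1, $D$ has a solution of value at most $n^t$. Say that a node *holds* $(v,\lambda)$ if $\pi(v,\lambda)$ divides its integer. Since these primes are at least $n$, each node holds at most $t$ pairs. For each $Z$ and $I$, the corresponding link provides labels $(\lambda^{Z,I}_v)_{v\in I}$ that satisfy (1) and such that both $Z$ and $Z|I$ hold every pair $(v,\lambda_v^{Z,I})$.

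Fix $Z$ and put $\chi_v(I)=\lambda^{Z,I}_v$. This colouring uses at most $t$ colours, because $Z$ holds all of them. Apply Lemma 2, and call the resulting line $e(Z)$. Writing $e=e(Z)$, we obtain labels $\lambda_1,\dots,\lambda_q$ of the points $e_1,\dots,e_q$ such that:

- (a) $(\lambda_1(e),\dots,\lambda_q(e))\in R(Z(e))$;
- (b) each pair $(e_i,\lambda_i)$ is held by some node $Z|J$ with $J\cap e=\{e_i\}$.

*Extracting lists.* Some line $e$ equals $e(Z)$ for at least a fraction $p^{-2}$ of the tables. For a fixed choice of constraints on the other lines, let $Z_C$ be the table that places $C$ on $e$. Call $C$ *good* if $e(Z_C)=e$. By averaging, we can make this fixed choice so that at least a fraction $p^{-2}$ of the constraints are good.

If $J\cap e=\{e_i\}$, then the node $Z_C|J$ depends on $C$ only through the variable $x_i(C)$. Indeed, the view at $e_i$ records only this variable of $C$, and no other point of $J$ lies on $e$.

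For a variable $x$, let $S(x)$ be the set of all values $\lambda(e)$ such that $Z_C|J$ holds $(e_i,\lambda)$ for some $i$, $J$ and $C$ with $J\cap e=\{e_i\}$ and $x_i(C)=x$. For fixed $x$, each set $J$ gives at most one node. Hence
$$|S(x)|\le2^{qp}\,t.$$
By (a) and (b), every good constraint $C$ has an allowed tuple whose $i$-th entry lies in $S(x_i(C))$ for all $i$.

*Drawing an assignment.* Give each variable $x$ an independent uniform value from $S(x)$, or any value if $S(x)$ is empty. The expected fraction of satisfied constraints is at least
$$p^{-2}\,(2^{qp}t)^{-q}\ \ge\ t^{-d}$$
for a constant $d$, because $p=O(\log t)$. With $\eta=1/(2d)$, this exceeds $2^{-(\log n)^\beta}$. By Fact 1, $\varphi$ is satisfiable. ∎

Our main lower bound follows by choosing $t$.

**Theorem 2.** Suppose that a polynomial-time algorithm returns, for every sample $E\subseteq\{0,1\}^*$, a consistent f-NDMM (total or not) with $O(F(\mathrm{opt}(E)))$ states.

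1. If $F(k)=2^{2^{(\log k)^{1/3-\varepsilon}}}$ for some $0<\varepsilon<1/3$, then SAT can be solved in time $2^{n^{o(1)}}$.
2. If $F(k)=2^{(\log k)^c}$ for some $c\ge1$, then SAT can be solved in time $2^{(\log n)^{O(1)}}$.

*Proof.* Run the algorithm on the sample of Theorem 1, and put $k_0=n^{b\log^2t}$. Suppose that $F(k_0)=o(n^t)$. Then, for large $n$, the formula is satisfiable exactly when the result has at most $n^t$ states. This decides SAT in time $n^{O(t)}$.

(1) Take $\beta=1-\varepsilon$ and $t=2^{\lfloor\eta(\log n)^\beta\rfloor}$. Then $\log k_0=O(\log^3n)$, so
$$(\log k_0)^{1/3-\varepsilon}=O\big((\log n)^{1-3\varepsilon}\big)=o(\log t).$$
Thus $F(k_0)=2^{t^{o(1)}}=o(n^t)$. Moreover $n^{O(t)}=2^{n^{o(1)}}$.

(2) Take $\beta=1/2$ and $t=\lceil(\log n)^{c+1}\rceil$. Then $\log k_0=O(\log n\,(\log\log n)^2)$, so $(\log k_0)^c=o(t)$. ∎

**Remark 1.** For a large constant $t$, Theorem 1 is a polynomial-time reduction. It follows that deciding whether $\mathrm{opt}(E)$ is at most a given number is NP-hard, which is the form in which [9] states its question.

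## 6 Solving the Problem with a Subexponential Guarantee

We now show that the exponent $1/3-\varepsilon$ in Theorem 2 cannot be raised above $1/2$. The algorithm extracts a divisor system from the sample, solves it approximately, and then covers the unused lengths. Each step has its own lemma.

### 6.1 The Shape of Long Words

Fix $k\ge2$. A word is *long* if its length is at least $3k$. Its *head* consists of its first $k$ letters, its *tail* of its last $k$ letters, and its *middle* of the rest.

**Lemma 3.** Let $A$ be an f-NDMM with at most $k$ states, and let $H$ be the set of heads of its long accepted words. There are words $v_u$ of lengths $1\le c_u\le k$, for $u\in H$, such that:

1. the middle of every long accepted word with head $u$ is a prefix of $v_u^\omega$;
2. if two long accepted words with heads $u,u'$ have lengths congruent modulo $\gcd(c_u,c_{u'})$, then they have the same head and the same tail;
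3. $|H|\le k$.

*Proof.* Call a state *recurrent* if a non-empty word leads from it back to itself. Suppose that $xyz$ is accepted and that the states after $x$ and after $xy$ are recurrent, with such words $v$ and $v'$. For every $j$, the words $xv^{j|v'|}yz$ and $xyv'^{\,j|v|}z$ are accepted and have the same length, so they are equal. Hence $y$ is a prefix of $v^\omega$. By determinism, every state visited while reading $y$ is recurrent too.

The run of a long accepted word repeats a state within the head and repeats a state within the tail. By the observation above, the states at both ends of the middle are recurrent. The first of them depends only on the head $u$. Let $v_u$ be a shortest non-empty word leading from it back to itself. The observation now gives (1).

Inserting copies of $v_u$ after the head preserves acceptance, the head and the tail. Two words as in (2) can be extended in this way to a common length, where they must coincide. This gives (2). It also shows that each head occurs for a set of lengths of density at least $1/k$. These sets are disjoint for different heads, which gives (3). ∎

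### 6.2 Choosing the Cycle Lengths

Put $a=\lceil\sqrt{\log k}\,\rceil$ and $B=2^a$.

**Lemma 4.** Let $D$ have at most $k$ nodes and at most $k^2$ links, with all sets $G\subseteq\{1,\dots,k\}$. In time polynomial in $k$, one can either find a solution of value $2^{O(B\log^2k)}$ or correctly report that $\mathrm{val}(D)>k$.

*Proof.* Call a positive integer *rough* if all its prime factors exceed $B$. Let $g^*$ be the largest rough divisor of $g$, and put $G^*=\{g^*:g\in G\}$. If $g\le k$, then $g^*$ has at most $(\log k)/a\le a$ prime factors, counted with multiplicity. So $g$ has at most $B$ rough divisors. Moreover, $g$ divides $Sg^*$, where $S=(B!)^{\lfloor\log k\rfloor}$.

Take variables $y_{u,r}\in[0,1]$, for nodes $u$ and rough $r\le k$, subject to
$$\sum_r y_{u,r}\le B\ \text{ for each node }u,\qquad\sum_{r\in G^*}\min(y_{u,r},y_{u',r})\ge1\ \text{ for each link }(u,u',G).$$
With an extra variable for each minimum, this is a linear program. If $(c_u)$ is a solution of value at most $k$, the indicators of "$r$ divides $c_u$" satisfy it. So if the program is infeasible, we report $\mathrm{val}(D)>k$. Otherwise we round a feasible point.

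A *token* is a pair $(r,j)$ with $r\le k$ rough and $1\le j\le2k$. It *touches* the node $u$ if $y_{u,r}\ge j/(2k)$. It *serves* the link $(u,u',G)$ if $r\in G^*$ and it touches both $u$ and $u'$. Each node is touched by at most $2kB$ tokens. Each link is served by at least $2k-|G^*|\ge k$ tokens.

Let $s=4\lceil\log k\rceil$, and select each token independently with probability $\min(1,s/k)$. Let $X_u$ be the number of selected tokens touching $u$. Let $Y$ be the number of links served by no selected token. Then
$$\mathbb E[Y]\le k^2e^{-s}\le\tfrac14,\qquad\mathbb E\big[2^{X_u}\big]\le(1+s/k)^{2kB}\le2^{3sB}.$$
Therefore $\Phi=Y+\sum_u2^{X_u-4sB}$ has expectation at most $\frac14+k2^{-sB}<1$.

Each conditional expectation of $\Phi$ is a sum of polynomially many explicit products. Deciding the tokens one by one, we can thus find a selection with $\Phi<1$ in deterministic polynomial time. This selection serves every link and has $X_u<4sB$ for all $u$.

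Let $d_u$ be $S$ times the product of $r$ over the selected tokens $(r,j)$ touching $u$. Then $d_u\le Sk^{4sB}=2^{O(B\log^2k)}$. Each link $(u,u',G)$ is served by a selected token $(g^*,j)$ with $g\in G$. Then $Sg^*$, and hence $g$, divides both $d_u$ and $d_{u'}$. ∎

### 6.3 Making the Machine Total

A *$W$-splitting tree* is a tree of classes with root $\mathbb Z$. The children of an inner node with modulus $m$ are its $c$ subclasses with modulus $cm$, for some $c\le W$ that may depend on the node. The next lemma adapts the argument used to complement unary unambiguous automata [2].

**Lemma 5.** Let $\mathcal P$ be a family of pairwise disjoint classes with moduli at most $W$, where $W\ge2$. In time $W^{O(\log W)}$, one can build a $W$-splitting tree of depth at most $\log W$ in which every leaf is contained in a member of $\mathcal P$ or is disjoint from all members.

*Proof.* Write $m_P$ for the modulus of $P$. Let $R$ be a node with modulus $m$ that does not satisfy the condition on leaves. Choose $P\in\mathcal P$ meeting $R$, and split $R$ into classes with modulus $m'=\mathrm{lcm}(m,m_P)$.

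Let $P'\in\mathcal P$ meet $R$, and put $g=\gcd(m_P,m_{P'})$. We claim that $g$ does not divide $m$. If $P'=P$, this holds because $R\not\subseteq P$. If $P'\ne P$, then $P$ and $P'$ lie in different classes modulo $g$, and $R$ meets both.

On the other hand, $g$ divides both $m_{P'}$ and $m'$. So $\gcd(m_{P'},m')$ is a proper multiple of $\gcd(m_{P'},m)$.

An inner node at depth $j$ meets some $P'\in\mathcal P$, which also meets all its ancestors. This gcd therefore at least doubles $j+1$ times, and $2^{j+1}\le m_{P'}\le W$. This bounds the depth, and with it the running time. ∎

**Theorem 3.** With one input letter, Problem 1 can be solved in deterministic polynomial time with guarantee $F(k)=2^{2^{O(\sqrt{\log k})}}$.

*Proof.* We first describe a procedure that receives a guess $k\ge2$. It may fail, but it does not fail when $\mathrm{opt}(E)\le k$.

*Step 1: periods.* Fail if the long examples have more than $k$ heads. For each head $u$, look for a word $y_u$ with $1\le|y_u|\le k$ such that, among the long examples with head $u$:

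- all middles are prefixes of $\xi_u=y_u^\omega$;
- examples whose lengths are congruent modulo $|y_u|$ have the same tail.

There are only $k$ candidates, since $y_u$ is a prefix of a middle. Fail if none works. By Lemma 3, this step succeeds when $\mathrm{opt}(E)\le k$.

*Step 2: cycle lengths.* Form a divisor system whose nodes are the heads. Link each pair $u\ne u'$ by the set of all $g\le k$ such that no two long examples with heads $u$ and $u'$ have lengths congruent modulo $g$. If $\mathrm{opt}(E)\le k$, the integers $c_u$ of Lemma 3 are a solution of value at most $k$. Apply Lemma 4, and either fail or obtain a solution $(d_u)$.

Put $m_u=|y_u|\,d_u$. These integers, and $k$, are bounded by some $W=2^{O(B\log^2k)}$. To each long example $w$ with head $u$, attach the class $P_w=|w|+m_u\mathbb Z$.

If $w$ and $w'$ have different heads, then $P_w$ and $P_{w'}$ are disjoint, because $|w|$ and $|w'|$ differ modulo a common divisor of the two moduli. If they have the same head, the two classes are disjoint or equal, and in the second case the tails are equal. In particular, the long examples have at most $kW$ different tails.

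*Step 3: the language.* Apply Lemma 5 to the classes $P_w$. Let $R_1,\dots,R_f$ be the leaves disjoint from all of them. Their number and their moduli are at most $W'=W^{\log W}$.

Put $h=k+\lceil\log(f+k)\rceil$ and $T=h+3k$. Choose distinct words $z_1,\dots,z_f\in\{0,1\}^h$, none of which is a prefix of any $u\xi_u$. Define a language $L$ by giving its unique word of each length $\ell$:

- if $\ell<T$, it is the example of length $\ell$, or $0^\ell$ if there is none;
- if $\ell\ge T$ and $\ell\in P_w$, it is $u\,\xi_u[\ell-2k]\,s$, where $u$ and $s$ are the head and tail of $w$;
- if $\ell\ge T$ and $\ell\in R_j$, it is $z_j0^{\ell-h}$.

By Steps 1 and 2, $L$ is well defined and contains $E$.

*Step 4: the automaton.* Call the infinite words $u\xi_u$ and $z_j0^\omega$ *rays*. They have distinct prefixes of length $h$. Give each ray $\rho$ a modulus $m_\rho\le W'$, namely $m_u$ or the modulus of $R_j$. After its first $h$ letters, $\rho$ has period $m_\rho$.

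While the word $x$ read so far is shorter than $T$, the DFA stores $x$. It moves to the sink unless $x$ is a prefix of a ray or of a word of $L$ shorter than $T+k$. No word of $L$ is lost, since longer words follow a ray for at least $T$ letters. This part has at most $T(f+k)+T(T+k)$ states.

Once $|x|\ge T$, the DFA stores three things:

- the ray $\rho$ that agrees with $x$ on the first $h$ letters;
- the residue of $|x|$ modulo $m_\rho$;
- the suffix $x'$ of $x$ starting at its first difference from $\rho$, which is empty if there is no difference.

It moves to the sink if there is no such ray, or if $x'$ is neither empty nor a factor of the tail of a long example. In those cases no extension of $x$ is in $L$.

The stored data can be updated letter by letter, because the residue determines the next letter of $\rho$. They also determine whether $x\in L$. Indeed, $|x'|\le k$, the residue tells which class attached to $\rho$ contains $|x|$, if any, and the residue together with $x'$ gives the last $k$ letters of $x$. This part has at most $(f+k)\,W'\,(k^3W+1)$ states.

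The result is a total f-NDMM consistent with $E$. Its size is
$$W^{O(\log W)}=2^{O(B^2\log^4k)}\le F(k):=2^{2^{C\lceil\sqrt{\log k}\,\rceil}}$$
for a suitable integer constant $C$, which we take large enough that $F(k)\ge k$. The procedure runs in time polynomial in $N$ and $F(k)$.

Finally, run the procedure for every $k\ge2$ with $F(k)\le N$. Return the smallest machine among its results and the completed prefix tree. This takes polynomial time. If $F(\mathrm{opt}(E))\le N$, then the guess $k=\mathrm{opt}(E)$ is tried and succeeds. Otherwise the prefix tree has at most $N<F(\mathrm{opt}(E))$ states. ∎

## 7 Dropping Determinism on Pairs

In an f-NDMM, all long words with the same head must use the same cycle. If one head may lead to several cycles, a much better guarantee is possible. The automata in the next theorem still define total functions.

**Theorem 4.** Given a sample $E$, one can compute in deterministic polynomial time an NFA consistent with $E$ that has exactly one accepting run of each length and $k^{O(\log k)}$ states, where $k=\mathrm{opt}(E)$.

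*Proof.* Fix a guess $k$. Call a class $R$ with modulus $m$ *simple* if there are words $u,s$ of length $k$, and a word $v$ whose length is at most $k$ and divides $m$, with the following property: every long example with length in $R$ has head $u$, tail $s$, and a middle that is a prefix of $v^\omega$. This is easy to test. If $R$ contains no length of a long example, take $u=s=0^k$ and $v=0$.

Suppose that $\mathrm{opt}(E)\le k$, and apply Lemma 3 to a minimal machine. The classes $|w|+c_u\mathbb Z$, for long examples $w$ with head $u$, are pairwise equal or disjoint. By Lemmas 3 and 5, there is a $k$-splitting tree of depth at most $\log k$ whose leaves are all simple.

We can find such a tree by recursion. At a class that is not simple, try each $c\le k$ and recurse on its $c$ subclasses, up to depth $\log k$. This makes $k^{O(\log k)}$ calls.

For a leaf $R$ with modulus $m\le k^{\log k}$, let $\ell$ be its least element that is at least $3k$, and put $\xi=v^\omega$. Accept
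$$u\,(\xi[m])^*\,\xi[\ell-2k]\,s$$
by a path with one attached cycle. This uses $O(m+k)$ states and gives one accepting run for each length in $R$ that is at least $3k$. For each length below $3k$, add a path accepting the example of that length, or a word of zeros if there is none. Merging the initial states gives the required NFA.

As in Theorem 3, we try all guesses for which the bound $k^{O(\log k)}$ is at most $N$, and return the smallest automaton among the results and the completed prefix tree. ∎

## 8 Related Work

The model and the one-letter question are due to Hamza and Kunčak [9]. Their reductions concern exact minimization and use several input letters. We know of no published hardness result or approximation algorithm for their problem with one input letter.

Gold [7] proved that finding a minimal consistent deterministic Mealy machine is NP-hard. Pitt and Warmuth [13] excluded every polynomial guarantee for DFAs, unless P = NP. Chalermsook, Laekhanukit and Nanongkai [1] proved that the minimal consistent DFA is hard to approximate within a factor $N^{1-\varepsilon}$. Dumitru, Yoshinaka and Shinohara [6] recently proved hardness results for prefix-closed samples and Mealy machines. All these results use at least two input letters. With one letter, and examples written in full, those problems are solved by trying every path length and cycle length. Learning unary automata is studied by Gramlich and Herrmann [8]. In our setting, the difficulty comes instead from the requirement that different cycles accept disjoint sets of lengths.

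Languages with at most one word of each length are called *thin*. Regular thin languages are finite unions of sets $uv^*w$, as shown by Păun and Salomaa [12]. Lemma 3 is a quantitative version of this for DFAs.

Keeping cycles disjoint through common factors of their lengths is a known technique for unary unambiguous automata; see Okhotin [11] and Raskin [15]. Czerwiński et al. [2] complement such automata with a quasi-polynomial number of states, and the idea of Lemma 5 is theirs. In those size bounds the automaton is given, whereas our cycle lengths must be found from examples.

Divisor systems resemble the minimization version of label cover, to which Dinur and Safra [5] applied the PCP of [3]. Drawing an assignment from short lists is standard in that area. The new point in Theorem 1 is the gap between $O(\log t)$ and $t$ primes per node, in a problem where both ends of a link pay for the same primes. The rounding in Lemma 4 is in the spirit of Kleinberg and Tardos [10], and it is derandomized by conditional expectations as in Raghavan [14].

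## 9 Conclusions

With one input letter, polynomial-time synthesis of total f-NDMMs can guarantee $2^{2^{(\log k)^\alpha}}$ states for every $\alpha>1/2$. It cannot do so for any $\alpha<1/3$, unless SAT can be solved in time $2^{n^{o(1)}}$. Under that assumption, the best guarantee lies above all quasi-polynomials and below $2^{k^\varepsilon}$ for every $\varepsilon>0$. A tool that accepts unambiguous automata as results can achieve $k^{O(\log k)}$. We have not determined the critical exponent $\alpha$, which lies between $1/3$ and $1/2$.
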